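# Indirect Source Retrieval in the Wideband Limit: Sampling Matches Linear Measurement at All Rates for Three Signals but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A white Gaussian periodic signal with $N$ harmonics is to be estimated from samples of $k$ independently corrupted copies. Mohammadi, Fallah and Marvasti bounded the least distortion from below and studied equality at low and high sampling rates. We treat the rates in between. We work in the wideband limit, where $N\to\infty$, the numbers of samples are proportional to $N$, and the lowest harmonic and all variances are fixed. In this limit the sampling noise becomes negligible, but the corruption does not.

For $k\le3$ we find the limiting distortion in closed form at every vector of rates, both for the remote signal and for its corrupted copies. It equals the least distortion obtainable from the same numbers of arbitrary linear measurements of the copies. For every $k\ge4$ we prove that this equality fails on an open set of rates. There, every sampling strategy has an excess distortion proportional to $N$, even if its samples are noiseless and arbitrarily close together. The proof rests on a rigidity theorem for sums of projections in the Paley–Wiener space.

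## 1 Introduction

Several sensors observe corrupted versions of one signal, and each may report a limited number of samples. If two sensors measure the same component of the signal, its corruption is averaged. If they measure different components, more of the signal is covered. General linear measurements can balance these effects freely, whereas a sampler can only choose its sampling times. We ask what distortion sampling achieves, and when this restriction has a cost.

### A. System model

We use the model of [1], with period one. Let $1\le N_1\le N_2$ and $N=N_2-N_1+1$, and define the unit vector

$$\phi(t)=N^{-1/2}\big(\cos2\pi\ell t,\ \sin2\pi\ell t\big)_{N_1\le\ell\le N_2}\in\mathbb R^{2N}.$$

The remote signal and its $k$ corrupted versions are

$$S(t)=\sqrt N\,\phi(t)^\top\mathbf X,\qquad S_i(t)=\sqrt N\,\phi(t)^\top\mathbf X_i,\qquad \mathbf X_i=\mathbf X+\boldsymbol\Delta_i.$$

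Here $\mathbf X\sim\mathcal N(0,I)$ and $\boldsymbol\Delta_i\sim\mathcal N(0,\eta I)$ are independent, and $\eta>0$. The signal $S_i$ is sampled at $m_i$ times $t_{ij}$ chosen in advance. Each sample carries independent Gaussian noise of variance $\sigma_i^2\ge0$. Thus we observe $\mathbf Y_i=Q_i\mathbf X_i+\mathbf Z_i$, where $Q_i$ has rows $\sqrt N\phi(t_{ij})^\top$.

Hats denote conditional expectations given all observations. The mean square distortions of the remote signal and of the corrupted signals are

$$\mathsf D_{\mathsf a}=\tfrac12\mathbb E\|\mathbf X-\hat{\mathbf X}\|^2,\qquad \mathsf D_{\mathsf b}=\tfrac12\sum_i\mathbb E\|\mathbf X_i-\hat{\mathbf X}_i\|^2.$$

Their infima over the sampling times are $\mathsf D_{\mathsf a\min}$ and $\mathsf D_{\mathsf b\min}$. Their infima over *all* real $m_i\times2N$ matrices $Q_i$, without sampling noise, are $\mathsf D_{\mathsf a}^{\rm lin}$ and $\mathsf D_{\mathsf b}^{\rm lin}$. We measure rates by

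$$r_i=\min\{m_i/(2N),\,1\},\qquad R=r_1+\dots+r_k.$$

### B. Related works

*Sampling and distortion:* The lower bounds of [1] hold at all rates, and their tightness is addressed there for $\sum_im_i\le N$ and for $m_i>2N_2$. A single periodic signal is treated in [2], and uniform sampling after a filter bank in [3]. Sampling a bandpass signal on two shifted grids goes back to Kohlenberg [4]. Huang obtained stability bounds for two equal bands that are uniform in their position [5], and found the least density of isometric sampling on such bands [6]. These results concern one sampling set. Our problem concerns the relative position of the subspaces spanned by several sets.

*Sums of projections:* With arbitrary matrices $Q_i$, the problem belongs to the theory of fusion frames. Projections that sum to a multiple of the identity minimize the mean square error [7]. Minimizers of the fusion frame potential split into such families [8, 9]. The possible multiples were determined in [10], and for three projections they are $0,1,\frac32,2,3$. Constructions by spatial and Naimark complements appear in [11]. Our treatment of linear measurements follows these works, which do not require the subspaces to be spanned by samples.

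### C. Our contributions

**At most three signals:** We give a closed-form lower bound for every $N$, and sampling times that attain it up to $o(N)$ in the wideband limit, at all rates. The construction needs only $\sigma_i^2=o(N)$. It is asymptotically optimal at every band position for $k\le2$, and at an explicit set of band positions for $k=3$.

**Four or more signals:** When $N_1/N$ is small, we prove a lower bound that exceeds the linear optimum by a fixed multiple of $N$ on an open set of rates. Hence the number three cannot be increased.

The constant in the second result is not explicit, and we do not find the optimal distortion for $k\ge4$. We make no tightness claim when $\sigma_i^2$ is proportional to $N$.

### D. Proof techniques

For three projections, an optimal arrangement is built from blocks of dimension one and two. We realize each kind of block by a sampling pattern and give each pattern its own part of the period.

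For $k\ge4$, the difficulty is that noiseless samples need not be nearly orthogonal, or even stably independent. We therefore take limits of reproducing kernels instead of sampling sets. The limits have the form studied by de Branges [12]. Scaling limits of this kind appear in [13], and averaging over translations is used for a related purpose in [5, 6]. The new step is a dimension count which, at the rates in question, forces each limiting subspace to come from a subset of one Nyquist grid. A periodicity theorem [14] then gives a contradiction.

### E. Notation and organization

We write $\mathsf e(x)=e^{2\pi\mathrm ix}$ and $x_+=\max(x,0)$. The fractional part of $x$ is $\{x\}$, and $\|\cdot\|_F$ is the Frobenius norm. A kernel $\omega(s,t)$ has rank at most two if all its $3\times3$ minors vanish. The Paley–Wiener space $PW$ consists of the real functions in $L^2(\mathbb R)$ with spectrum in $[-\frac12,\frac12]$. Its reproducing kernel is

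$$K_0(s,t)=\frac{\sin\pi(s-t)}{\pi(s-t)}.$$

Section 2 states the results, Section 3 puts the problem in matrix form, and Section 4 gives the proofs. Appendix A contains the lemmas and Appendix B the rigidity theorem.

## 2 Main Results

Let $f(x)=\eta/(\eta+x)$, and let $\bar f$ be its piecewise linear interpolant at the nonnegative integers. Put $\delta=f(1)+f(2)-2f(\frac32)>0$. For $k\le2$ let $\theta=0$, and for $k=3$ let

$$\theta=\big(\min\{r_1,r_2,r_3,\ 1-r_1,1-r_2,1-r_3,\ R-1,\ 2-R\}\big)_+ .$$

Define

$$d_{\mathsf a}=\bar f(R)-\delta\theta,\qquad d_{\mathsf b}=\eta(k-1-R)+(k+\eta)d_{\mathsf a}.$$

The band position enters through $c=(N_1+N_2)/N>1$. Let $\kappa(c)=0$ if $\lfloor c\rfloor\equiv1\pmod3$, and $\kappa(c)=\{c\}(1-\{c\})/c^2$ otherwise.

**Theorem 1 (At most three signals).** *Let $k\le3$. For all values of the parameters,*

$$\mathsf D_{\mathsf a\min}\ge\mathsf D^{\rm lin}_{\mathsf a}\ge Nd_{\mathsf a},\qquad \mathsf D_{\mathsf b\min}\ge\mathsf D^{\rm lin}_{\mathsf b}\ge Nd_{\mathsf b}.\tag{1}$$

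*Along any sequence of instances with $k,\eta$ fixed, $N\to\infty$ and $\sigma_i^2/N\to0$, there are sampling times that satisfy both*

$$\frac{\mathsf D_{\mathsf a}}N\le d_{\mathsf a}+2\theta\kappa(c)+o(1),\qquad \frac{\mathsf D_{\mathsf b}}N\le d_{\mathsf b}+2(k+\eta)\theta\kappa(c)+o(1).\tag{2}$$

*Along such a sequence, (1) is therefore tight up to $o(N)$ in each of these cases:*

- *$\theta=0$, which includes all instances with $k\le2$;*
- *$\lfloor c\rfloor\equiv1\pmod 3$, which includes $2N_1\le N$ and hence the wideband limit;*
- *$c$ tends to an integer or to infinity.*

**Proof:** Equation (1) is proved in Section 4.1 and (2) in Section 4.2. In each listed case $\theta\kappa(c)\to0$. □

**Remark 1.** For three signals at the remaining band positions, we do not know whether (1) is asymptotically tight. The term $2\theta\kappa(c)$ never exceeds $1/24$.

**Theorem 2 (Four or more signals).** *Let $k\ge4$ and*

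$$r^*=\frac{k-2}{k^2-3k+1}.$$

*There is $\varepsilon=\varepsilon(k,\eta)>0$ such that, if $N_1\le\varepsilon N$ and $|r_i-r^*|\le\varepsilon$ for all $i$, then for all $\sigma_i\ge0$,*

$$\mathsf D_{\mathsf a\min}\ge\mathsf D^{\rm lin}_{\mathsf a}+\varepsilon N,\qquad \mathsf D_{\mathsf b\min}\ge\mathsf D^{\rm lin}_{\mathsf b}+\varepsilon N.\tag{3}$$

**Proof:** Section 4.3 deduces (3) from Theorem 3 in Appendix B. □

For $k=4$, the theorem applies when each signal is sampled about $4N/5$ times.

*Discussion 1:* In the wideband limit with $m_i\le2N$, the bound of [1, Theorem 1] on $\mathsf D_{\mathsf a\min}/N$ tends to $\max\{1-R/(1+\eta),\,f(k)\}$. For $k\le3$, the true limit $d_{\mathsf a}$ agrees with this when $R\le1$ and is strictly larger when $1<R<k$. For example, with $k=3$, $\eta=0.1$ and $m_i=N$, the earlier bound tends to $1/31$ and the true limit is $1/16$.

*Discussion 2:* The two reconstruction problems are shown in [1] to be inequivalent, because they can favor different divisions of a sample budget. In the tight cases of Theorem 1, once the rates are given, one choice of sampling times is asymptotically optimal for both.

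## 3 Problem Formulation

### 3.1 The two distortions

Define

$$\Pi_i=\eta Q_i^\top(\eta Q_iQ_i^\top+\sigma_i^2I)^{-1}Q_i,\qquad \Pi=\sum_i\Pi_i .$$

If $\sigma_i=0$, we first delete dependent rows. Then $\Pi_i$ is the orthogonal projection onto the row space of $Q_i$.

The posterior covariance of $\mathbf X$ is $(I+\Pi/\eta)^{-1}=f(\Pi)$. Given $\mathbf X$ and the observations, $\mathbf X_i$ has covariance $\eta(I-\Pi_i)$, and its mean is $(I-\Pi_i)\mathbf X$ plus a function of $\mathbf Y_i$. Therefore

$$2\mathsf D_{\mathsf a}=\operatorname{Tr}f(\Pi),\qquad 2\mathsf D_{\mathsf b}=\sum_i\operatorname{Tr}\big[\eta(I-\Pi_i)+(I-\Pi_i)^2f(\Pi)\big].\tag{4}$$

If each $\Pi_i$ is a projection of rank $2Nr_i$, the identity $(k-x)f(x)=(k+\eta)f(x)-\eta$ gives

$$\mathsf D_{\mathsf b}=N\eta(k-1-R)+(k+\eta)\mathsf D_{\mathsf a}.\tag{5}$$

### 3.2 Some helpful facts

**(i)** Removing noise or adding measurements increases neither distortion. Moreover, the vectors $\phi(t)$ span $\mathbb R^{2N}$. In proving lower bounds, for samples or for linear measurements, we may thus assume that $\Pi_i$ is a projection of rank $2Nr_i$. In particular, (5) relates $\mathsf D^{\rm lin}_{\mathsf b}$ to $\mathsf D^{\rm lin}_{\mathsf a}$.

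**(ii)** After a unitary change of coordinates,

$$\phi(t)=(2N)^{-1/2}\big(\mathsf e(\ell t)\big)_{N_1\le|\ell|\le N_2}.$$

For an offset $\tau\in[0,1)$, let $V_\tau$ have columns $\phi((n+\tau)/N)$, $n\in\mathbb Z_N$. These columns are orthonormal, so $G_\tau=V_\tau V_\tau^*$ is a projection.

Each residue class modulo $N$ contains one positive and one negative frequency of the band. If they differ by $jN$, then $G_\tau$ acts on this pair of coordinates as

$$\frac12\begin{pmatrix}1&\mathsf e(j\tau)\\ \mathsf e(-j\tau)&1\end{pmatrix}.$$

The fraction of classes with a given $j$ is $(1-|j-c|)_+$. Hence $j\in\{\lfloor c\rfloor,\lfloor c\rfloor+1\}$, and the mean of $(j-c)^2$ over the classes is $\{c\}(1-\{c\})$.

**(iii)** Let $\tau_0=1/(2\lfloor c\rfloor+1)$. The eigenvalues of $G_0+G_{\tau_0}$ are $1\pm|\cos\pi j\tau_0|$. Since $j\tau_0\in[\frac13,\frac23]$, they lie in $[\frac12,\frac32]$. This is the periodic form of [5, Theorem 1.2(i)].

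**(iv)** Let $\tau_1=1/3$ if $\lfloor c\rfloor\equiv1\pmod3$, and $\tau_1=1/(3c)$ otherwise. Then

$$\frac1{2N}\operatorname{Tr}f(G_0+G_{\tau_1}+G_{2\tau_1})\le f(\tfrac32)+\kappa(c).\tag{6}$$

Indeed, the eigenvalues are $\frac32\pm\xi_j$, where $\xi_j=|\frac12+\cos2\pi j\tau_1|\le\frac32$. In the first case $3\nmid j$, so $\xi_j=0$. In the second case $\xi_j\le2\pi|j-c|/(3c)$. With $a=\eta+\frac32$, we have

$$\frac{f(\frac32+\xi_j)+f(\frac32-\xi_j)}2-f(\tfrac32)=\frac{\eta\xi_j^2}{a(a^2-\xi_j^2)}\le\frac29\xi_j^2 .$$

Averaging over the classes and using $8\pi^2<81$ gives (6).

## 4 Proofs

### 4.1 Proof of Equation (1)

By Fact (i), it suffices to show that $\operatorname{Tr}f(\Pi)\ge2Nd_{\mathsf a}$ for real projections $\Pi_i$ of ranks $2Nr_i$. Adding zero projections if necessary, we take $k=3$. By compactness, a minimizing triple exists.

Replace $\Pi_i$ by $e^{sA}\Pi_ie^{-sA}$, with $A$ skew-symmetric, and differentiate at $s=0$. This gives $\operatorname{Tr}(A[\Pi_i,f'(\Pi)])=0$ for every such $A$. The commutator is itself skew-symmetric, so it vanishes. Since $f'$ is injective, every $\Pi_i$ preserves every eigenspace of $\Pi$.

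Consider an eigenspace whose eigenvalue $\alpha$ is not an integer. On it,

$$\Pi_1+\Pi_2-I=(\alpha-1)I-\Pi_3$$

has its eigenvalues in $\{\alpha-1,\alpha-2\}$. By Lemma 1, these two numbers are opposite and have equal multiplicity. Thus $\alpha=\frac32$, and the rank of $\Pi_3$ on the eigenspace is half its dimension. By symmetry, the same holds for $\Pi_1$ and $\Pi_2$.

Let $2y$ be the fraction of eigenvalues of $\Pi$ that equal $\frac32$. We have shown that $y\le\min_i\min(r_i,1-r_i)$ and that all other eigenvalues are integers. The mean eigenvalue is $R$, and $\bar f(\frac32)-f(\frac32)=\delta/2$. Jensen's inequality gives

$$\frac{\operatorname{Tr}f(\Pi)}{2N}=\frac{\operatorname{Tr}\bar f(\Pi)}{2N}-\delta y\ \ge\ \bar f(R)-\delta\min_i\min(r_i,1-r_i).$$

Next, $\bar f(x)-\delta\,(\min(x-1,2-x))_+$ is the piecewise linear interpolant of $f$ at $0,1,\frac32,2,3$. It is convex and agrees with $f$ on the spectrum of $\Pi$. Hence also

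$$\frac{\operatorname{Tr}f(\Pi)}{2N}\ge\bar f(R)-\delta\,\big(\min(R-1,2-R)\big)_+ .$$

The larger of the two bounds is $d_{\mathsf a}$. □

### 4.2 Proof of Equation (2)

**Part (i): the sampling times.** Reserve an interval of length $2\theta$. On it, signal $i$ is sampled on the grid with offset $(i-1)\tau_1$.

Regard the rest of the period as a circle of length $1-2\theta$. Lay arcs of lengths $r_i-\theta\in[0,1-2\theta]$ around it, end to end. On its own arc, signal $i$ is *active* and is sampled on both grids with offsets $0$ and $\tau_0$. It is not sampled elsewhere on this circle.

The number of active signals takes at most two values, and these are consecutive. If $\theta=0$, its mean is $R$. If $\theta>0$, it equals one on a set of length $2-R-\theta$ and two on a set of length $R-1-\theta$. In either case,

$$2\theta f(\tfrac32)+\int_{\rm unreserved}f(\text{number of active signals})\,dt=d_{\mathsf a}.\tag{7}$$

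Round the endpoints to multiples of $1/N$. This divides $\mathbb Z_N$ into a bounded number of intervals $J$, each with a fixed pattern. Signal $i$ has $2Nr_i+O(1)$ samples, and we delete $O(1)$ of them so that at most $2Nr_i$ remain. By Fact (i), any unused samples can be ignored.

**Part (ii): separating the intervals.** For sequences of matrices with bounded operator norms, write $A\approx B$ if $\|A-B\|_F^2=o(N)$. This relation respects sums, products and adjoints, and it implies $\operatorname{Tr}A=\operatorname{Tr}B+o(N)$.

Let $\phi^\pm(t)$ be the normalized positive and negative frequency parts of $\phi(t)$. The $2N$ vectors $\phi^\pm(n/N)$ form an orthonormal basis. Let $E_J$ project onto the span of those with $n\in J$. The Dirichlet kernel bound gives

$$\big|\langle\phi((n+\tau)/N),\,\phi^\pm(n'/N)\rangle\big|\le\frac{C}{1+|n-n'|},$$

where the distance is cyclic and $C$ is absolute. Let $1_J$ be the coordinate projection onto $J$. Summing squares over the pairs with exactly one index in $J$ gives

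$$\|E_JV_\tau-V_\tau1_J\|_F^2=O(\log N).$$

Consequently $V_\tau1_JV_\tau^*\approx E_JG_\tau\approx G_\tau E_J$.

Let $M_i$ be $Q_i^\top Q_i/N$ in these coordinates. Then

$$M_i\approx\sum_JE_JM_{iJ},\qquad M_{iJ}\in\{0,\ G_{(i-1)\tau_1},\ G_0+G_{\tau_0}\}.$$

The $E_J$ are mutually orthogonal, sum to $I$, and commute with each $G_\tau$ up to $\approx$. It follows that

$$g(M_i)\approx\sum_JE_J\,g(M_{iJ})\tag{8}$$

for every polynomial $g$. By uniform approximation, (8) holds for every continuous $g$.

Take $g(x)=\min(2x,1)$. By Fact (iii), $P_{iJ}=g(M_{iJ})$ equals $0$, $G_{(i-1)\tau_1}$ or $I$, respectively. Since $\operatorname{Tr}E_J=2|J|$ and $\operatorname{Tr}E_JG_\tau=|J|+o(N)$, we obtain $\operatorname{Tr}g(M_i)=2Nr_i+o(N)$.

**Part (iii): the distortion.** Put $\zeta_i=\sigma_i^2/(\eta N)$, which tends to zero. Then

$$\Pi_i=M_i(M_i+\zeta_iI)^{-1}\ \ge\ \frac{g(M_i)}{1+2\zeta_i}.$$

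The inequality also holds when $\zeta_i=0$ and $\Pi_i$ is the range projection of $M_i$. Since $\operatorname{Tr}\Pi_i\le2Nr_i$, the difference of the two sides is a bounded positive semidefinite matrix of trace $o(N)$. Hence

$$\Pi_i\approx\sum_JE_JP_{iJ},\qquad \Pi_i^2\approx\Pi_i,\qquad \operatorname{Tr}\Pi_i=2Nr_i+o(N).\tag{9}$$

The argument for (8) now gives $f(\Pi)\approx\sum_JE_Jf(\sum_iP_{iJ})$.

On an unreserved interval, $\sum_iP_{iJ}$ is the number of active signals times $I$. On the reserved interval it is $G_0+G_{\tau_1}+G_{2\tau_1}$. This matrix commutes with the time shift by $1/N$, which permutes each of the two families $\phi^\pm(n/N)$ cyclically. So the contribution of the reserved interval to $\operatorname{Tr}f(\Pi)/(2N)$ is $|J|/N$ times the left side of (6).

Equations (4), (6) and (7) give the first inequality of (2). By (9), equation (5) holds up to $o(N)$, which gives the second. □

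### 4.3 Proof of Equation (3)

Suppose that no such $\varepsilon$ exists. Then there is a sequence of instances with $N_1/N\to0$ and $r_i\to r^*$, and with sampling times whose $\mathsf D_{\mathsf a}$ or $\mathsf D_{\mathsf b}$ is within $o(N)$ of the linear optimum. Note that $N\to\infty$. By Fact (i) and (5), we may assume that the samples are noiseless, that $\Pi_i$ has rank $2Nr_i$, and that $\mathsf D_{\mathsf a}\le\mathsf D_{\mathsf a}^{\rm lin}+o(N)$. Put

$$\alpha=kr^*=\frac{k(k-2)}{k^2-3k+1}.$$

**Part (i): the projections nearly sum to $\alpha I$.** Take direct sums of the projections in Lemma 2, and adjust the dimension and the ranks by $o(N)$. This gives $\mathsf D^{\rm lin}_{\mathsf a}\le Nf(\alpha)+o(N)$.

For some $b>0$ and all $x\in[0,k]$,

$$f(x)\ge f(\alpha)+f'(\alpha)(x-\alpha)+b(x-\alpha)^2.$$

Since $\operatorname{Tr}\Pi=2N\alpha+o(N)$, it follows that

$$\|\Pi-\alpha I\|_F^2=o(N).\tag{10}$$

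Rescale time so that the period is $T=2N_2+1$. Let $H_{0,T}\subset L^2[0,T]$ be the space of all real trigonometric polynomials of degree at most $N_2$. Let $H_{i,T}$ be the subspace that vanishes at the sampling times of signal $i$. Denote the reproducing kernels by $K_{i,T}$. In particular,

$$K_{0,T}(s,t)=\frac{\sin\pi(s-t)}{T\sin(\pi(s-t)/T)}.$$

The range of $I-\Pi_i$ consists of the passband signals that vanish at those times. It has codimension at most $2N_1-1=o(N)$ in $H_{i,T}$. The whole passband space has codimension $2N_1-1$ in $H_{0,T}$. Thus (10) implies

$$\frac1T\iint_{[0,T]^2}\Gamma_T^2\to0,\qquad\text{where } \Gamma_T=\sum_{i=1}^kK_{i,T}-(k-\alpha)K_{0,T}.\tag{11}$$

**Part (ii): passing to the line.** Define the periodic functions

$$u_T(t)=\int_{|s-t|\le T/2}\Gamma_T(s,t)^2\,ds,\qquad v_T(t)=\sum_{i=1}^k\int_{|s-t|\le T/2}|s-t|^{1/2}K_{i,T}(s,t)^2\,ds.$$

The mean of $u_T$ tends to zero by (11). The mean of $v_T$ is bounded by Lemma 3(b). By averaging over the time origin and using Markov's inequality, we can choose the origin so that

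$$\int_{\mathbb R}e^{-|t|}u_T(t)\,dt\to0,\qquad \int_{\mathbb R}e^{-|t|}v_T(t)\,dt=O(1).\tag{12}$$

We have $\int_0^TK_{i,T}(s,t)^2ds=K_{i,T}(t,t)\le1$, and hence $|K_{i,T}|\le1$. By Bernstein's inequality, the kernels are $\pi$-Lipschitz in each variable. Along a subsequence they converge locally uniformly to symmetric kernels $K_i$, with $\|K_i(\cdot,t)\|_2\le1$. The limit for $i=0$ is the kernel of $PW$. The first part of (12) gives

$$\sum_{i=1}^k(K_0-K_i)=\alpha K_0.\tag{13}$$

Vanishing of minors passes to limits. So, by Lemma 3(a), each kernel $(s-t)K_i(s,t)$ has rank at most two.

It remains to see that the limits are projections. For $j\in\{0,i\}$,

$$\int_{|y-t|\le T/2}K_{j,T}(s,y)K_{i,T}(y,t)\,dy=K_{i,T}(s,t).$$

By Cauchy–Schwarz, the part of this integral with $|y-t|>\ell$ is at most $v_T(t)^{1/2}\ell^{-1/4}$ in absolute value. By (12) and Fatou's lemma, $\liminf v_T(t)<\infty$ for almost every $t$. For such $t$, pass to the limit along a subsequence on which $v_T(t)$ is bounded. We obtain, for all $s$,

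$$\int_{\mathbb R}K_j(s,y)K_i(y,t)\,dy=K_i(s,t).\tag{14}$$

The map $t\mapsto K_i(\cdot,t)$ is bounded in $L^2$ and continuous for locally uniform convergence. It is therefore weakly continuous, and (14) holds for every $t$.

With $j=0$, equation (14) says that $K_i(\cdot,t)\in PW$. With $j=i$, it says that $K_i$ is the reproducing kernel of the closed span $H_i$ of these functions.

**Part (iii): the contradiction.** By (13), the projections onto the orthogonal complements of the $H_i$ in $PW$ sum to $\alpha I$. For $k\ge4$,

$$0<\alpha-1=\frac{k-1}{k^2-3k+1}<\frac3k.$$

By Theorem 3, the numerator of $\alpha$ in lowest terms is at most $k$. However, $k^2-3k+1$ is congruent to $1$ modulo $k$ and to $-1$ modulo $k-2$. So this numerator is $k(k-2)>k$, a contradiction. □

## Appendix A: Lemmas

### A.1 Sums of projections

The first lemma is classical; see [16]. The second applies the complement constructions of [10, 11].

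**Lemma 1.** *Let $P,P'$ be orthogonal projections on a Hilbert space. If $\mu\notin\mathbb Z$ is an eigenvalue of $P+P'-I$, then so is $-\mu$, with the same multiplicity.*

**Proof:** The operators $B=P+P'-I$ and $C=P-P'$ satisfy $BC=-CB$ and $C^2=I-B^2$. Thus $C$ exchanges the eigenspaces of $B$ for $\mu$ and $-\mu$. Its square acts on them as the nonzero scalar $1-\mu^2$. □

**Lemma 2.** *Let $k\ge4$, $n=k^2-3k+1$ and $\alpha=k(k-2)/n$. There are $k$ orthogonal projections of rank $k-2$ on $\mathbb R^n$ whose sum is $\alpha I$.*

**Proof:** Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex, so that $\sum_iu_iu_i^\top=\frac k{k-1}I$. Let the columns of $W_i$ be an orthonormal basis of $u_i^\perp$, and put $W=[W_1\ \cdots\ W_k]$. Then $WW^\top=\gamma I$ with $\gamma=k(k-2)/(k-1)$.

The matrix $I-W^\top W/\gamma$ is a projection of rank $n$, and its diagonal blocks equal $\alpha^{-1}I$. Write it as $\alpha^{-1}U^\top U$, where $U=[U_1\ \cdots\ U_k]$ has $n$ rows and $UU^\top=\alpha I$. Then $U_i^\top U_i=I$, and the matrices $U_iU_i^\top$ are the required projections. □

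### A.2 Reproducing kernels

Part (a) of the next lemma is a form of the Christoffel–Darboux formula.

**Lemma 3.** *Let $K$ be the reproducing kernel of the subspace $H$ of $H_{0,T}$ that vanishes on a given set of real times. Then:*

*(a) the kernel $\big(1-\mathsf e((s-t)/T)\big)K(s,t)$ has rank at most two;*

*(b) $\int_0^T\int_{|s-t|\le T/2}|s-t|^{1/2}K(s,t)^2\,ds\,dt\le CT$, with $C$ absolute.*

**Proof:** We complexify $H$, which does not change $K$.

(a) Let $H^\pm\subset H$ consist of the polynomials whose coefficient at the harmonic $\pm N_2$ is zero, and let $K^\pm$ be their kernels. Each $K-K^\pm$ has rank at most one. Multiplication by $\mathsf e(t/T)$ maps $H^+$ isometrically onto $H^-$, so $K^-=\mathsf e((s-t)/T)K^+$. The kernel in (a) therefore equals

$$(K-K^-)-\mathsf e((s-t)/T)\,(K-K^+).$$

(b) Let $P$ project $L^2[0,T]$ onto $H$, and let $U_j$ be multiplication by $\mathsf e(jt/T)$ for $j\ge1$. The operator $U_j$ maps into $H$ every element of $H$ whose top $j$ coefficients vanish. So the contraction $(I-P)U_jP$ has rank at most $\min(j,T)$. Hence

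$$\iint_{[0,T]^2} K(s,t)^2\Big(1-\cos\frac{2\pi j(s-t)}T\Big)\,ds\,dt=\|(I-P)U_jP\|_F^2\le\min(j,T).$$

Multiply by $j^{-3/2}$ and sum over $j\ge1$. The right side sums to $O(\sqrt T)$. For $0<|y|\le\frac12$,

$$\sum_{j\ge1}j^{-3/2}(1-\cos2\pi jy)\ \ge\ 8y^2\sum_{j\le1/(2|y|)}j^{1/2}\ \ge\ C^{-1}|y|^{1/2}.$$

Taking $y=(s-t)/T$ proves (b). □

The next lemma is the division property of de Branges spaces [12].

**Lemma 4.** *Let $H\subset PW$ be closed, with reproducing kernel $K$. Suppose that $(s-t)K(s,t)$ has rank at most two and that $K(x,x)>0$. If $h\in H$ and $h(x)=0$, then $h(s)/(s-x)\in H$.*

**Proof:** By antisymmetry, $(s-t)K(s,t)=A(s)B(t)-B(s)A(t)$ for real entire functions $A,B$. Since $K(x,x)>0$, a change of basis of determinant one gives $A(x)=0$ and $B(x)=1$. Then $K(s,x)=A(s)/(s-x)$ and $K(x,x)=A'(x)$.

The functions

$$h_y=K(\cdot,y)-\frac{K(x,y)}{K(x,x)}K(\cdot,x),\qquad y\ne x,$$

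span a dense subspace of $\{h\in H:h(x)=0\}$. Substitution gives

$$(y-x)\frac{h_y(s)}{s-x}=K(s,y)-B(y)K(s,x)-\frac{A(y)}{A'(x)}\Big[\partial_tK(s,t)\big|_{t=x}-B'(x)K(s,x)\Big].$$

The right side lies in $H$, because $K(\cdot,t)$ is the projection of $K_0(\cdot,t)$ onto $H$ and is therefore differentiable in $L^2$. Division by $s-x$ is a bounded map from $\{h\in PW:h(x)=0\}$ to $PW$, so the claim follows by density. □

### A.3 Tilings

We use the following theorem of Kolountzakis and Lev [14]. *Let $\Lambda\subset\mathbb R$ be a two-sided increasing sequence whose consecutive differences take finitely many values. If $F\in L^1(\mathbb R)$ and $\sum_{\lambda\in\Lambda}F(t-\lambda)$ equals a nonzero constant almost everywhere, then $\Lambda$ is periodic.*

The last step of the next proof is the standard argument that small designs on the circle are regular polygons [15].

**Lemma 5.** *Let $\Lambda_1,\dots,\Lambda_k$ be subsets of cosets of $\mathbb Z$. Suppose that $\sum_i\sum_{\lambda\in\Lambda_i}K_0(t,\lambda)^2=\alpha$ for all $t$, where $1<\alpha<2$. Then $\alpha$ is rational, and its numerator in lowest terms is at most $k$.*

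**Proof:** The sets are disjoint, since a common point would force $\alpha\ge2$. Let $\Lambda$ be their union. It has at most $k$ points in each half-open unit interval, so the sum would be small in the middle of a long gap. The gaps are therefore bounded. They also lie in finitely many cosets of $\mathbb Z$, so they take finitely many values.

By the theorem just quoted, $\Lambda$ is periodic. Since it meets only finitely many cosets of $\mathbb Z$, it has an integer period $M$.

Let $\lambda_1,\dots,\lambda_n$ be the points in one period, and put $z_j=\mathsf e(\lambda_j/M)$. The Fourier transform of $K_0(\cdot,0)^2$ is $(1-|\xi|)_+$. Comparing Fourier coefficients gives

$$n=\alpha M<2M,\qquad \sum_jz_j^\ell=0\quad(1\le\ell<M).$$

By Newton's identities, the elementary symmetric functions $e_1,\dots,e_{M-1}$ of the $z_j$ vanish. Since $|z_j|=1$, we have $e_{n-\ell}=e_n\overline{e_\ell}$. Hence $e_1,\dots,e_{n-1}$ all vanish, and the $z_j$ form a regular $n$-gon.

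Thus $\Lambda$ is a coset of $\alpha^{-1}\mathbb Z$. If $\alpha=p/q$ in lowest terms, it meets exactly $p$ cosets of $\mathbb Z$. So $p\le k$. □

## Appendix B: A New Rigidity Theorem

**Theorem 3.** *Let $k\ge3$, and let $H_1,\dots,H_k$ be closed subspaces of $PW$ with reproducing kernels $K_i$. Suppose that each $(s-t)K_i(s,t)$ has rank at most two. Let $P_i$ be the projection onto the orthogonal complement $H_i^\perp$ in $PW$. If*

$$P_1+\dots+P_k=\alpha I,\qquad 1<\alpha<1+\frac3k,$$

*then $\alpha$ is rational, and its numerator in lowest terms is at most $k$.*

**Proof:** We have $\alpha<2$. We may assume that $\alpha\ne\frac32$, since that value satisfies the conclusion. Discard the zero projections and let $k$ now denote the number that remain. Then $k\ge2$, and $\alpha<1+3/k$ still holds. No $P_i$ equals $I$, because the other projections would then sum to $(\alpha-1)I$ with $0<\alpha-1<1$. Hence every $H_i$ is nonzero and proper.

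**Step 1: a space of small dimension.** For $0\le i\le k$, write

$$\omega_i(s,t)=(s-t)K_i(s,t)=A_i(s)B_i(t)-B_i(s)A_i(t),$$

or briefly $\omega_i=A_i\wedge B_i$. The functions $A_i,B_i$ form a basis of the plane

$$\mathcal L_i=\operatorname{span}\{\omega_i(\cdot,y):y\in\mathbb R\}.$$

In particular, $\mathcal L_0$ is spanned by $\sin\pi s$ and $\cos\pi s$. For $i\ge1$ we have $\mathcal L_i\ne\mathcal L_0$, since otherwise $P_i$ would be a scalar. The hypothesis reads

$$\omega_1+\dots+\omega_k=(k-\alpha)\,\omega_0.\tag{15}$$

Let $\mathcal L=\mathcal L_0+\dots+\mathcal L_k$. As $s$ varies, the vectors $(A_0(s),B_0(s),\dots,A_k(s),B_k(s))$ span a subspace of $\mathbb R^{2k+2}$ of dimension $\dim\mathcal L$. By (15) and $k\ne\alpha$, this subspace is isotropic for a nondegenerate alternating form. Therefore

$$\dim\mathcal L\le k+1.\tag{16}$$

Call an index $i\ge1$ *aligned* if $\mathcal L_i\cap\mathcal L_0\ne\{0\}$. For such an index we may take $A_i(s)=\sin\pi(s-\tau_i)$. Then $K_i(\lambda,\lambda')=0$ for distinct $\lambda,\lambda'\in\tau_i+\mathbb Z$. So $P_i$ is diagonal in the orthonormal basis $\{K_0(\cdot,\lambda):\lambda\in\tau_i+\mathbb Z\}$.

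Let $\nu$ be the number of indices that are not aligned. We will show that $\nu=0$.

**Step 2: the dimension count.** The common zeros of each $H_i$ form a discrete set, so we can choose $x$ with $K_i(x,x)>0$ for all $i$. Define

$$\mathcal F=\Big\{\frac{F(s)}{s-x}:F\in\mathcal L,\ F(x)=0\Big\}.$$

Define $\mathcal F_i\subset\mathcal F$ in the same way, with $\mathcal L_0+\mathcal L_i$ in place of $\mathcal L$.

Each $F\in\mathcal L$ has the form $g_1+(s-x)g_2$ with $g_1,g_2\in PW$, so $\mathcal F\subset PW$. Evaluation at $x$ does not vanish on $\mathcal L_0$. Hence

$$\dim\mathcal F=\dim\mathcal L-1,\qquad \dim\mathcal F_i=\dim(\mathcal L_0+\mathcal L_i)-1.$$

Let $h\in H_i$ with $h(x)=0$, and let $y\in\mathbb R$. By Lemma 4, the function $(s-y)h(s)/(s-x)$ belongs to $H_i$, and it vanishes at $y$. Both $K_0$ and $K_i$ reproduce it. Thus

$$\int\omega_j(s,y)\,\frac{h(s)}{s-x}\,ds=0\qquad\text{for }j\in\{0,i\}.$$

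It follows that $\mathcal F_i$ is orthogonal to $\{h\in H_i:h(x)=0\}$, which has codimension one in $H_i$. Therefore

$$\dim(\mathcal F\cap H_i^\perp)\ge\dim\mathcal F_i-1=\dim(\mathcal L_0+\mathcal L_i)-2.$$

The right side is one for an aligned index and two otherwise.

Let $P_{\mathcal F}$ be the projection onto $\mathcal F$. Taking the trace of $\sum_iP_i=\alpha I$ on $\mathcal F$ gives

$$\alpha(\dim\mathcal L-1)=\sum_i\operatorname{Tr}(P_{\mathcal F}P_iP_{\mathcal F})\ \ge\ \sum_i\dim(\mathcal F\cap H_i^\perp)\ \ge\ k+\nu.\tag{17}$$

With (16), this yields $\nu\le k(\alpha-1)<3$.

**Step 3: excluding $\nu=1$ and $\nu=2$.** Map (15) to $\bigwedge^2(\mathcal L/\mathcal L_0)$. The right side and the aligned terms vanish, and every other term is nonzero. Hence $\nu\ne1$.

Suppose that $\nu=2$, with $1$ and $2$ the indices that are not aligned. The images of $\omega_1$ and $\omega_2$ are opposite, so

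$$\mathcal M=\mathcal L_0+\mathcal L_1=\mathcal L_0+\mathcal L_2$$

has dimension four. Since $\alpha(k-1)<k+2$, inequalities (16) and (17) force $\dim\mathcal L=k+1$. Thus $\mathcal L/\mathcal M$ has dimension $k-3$. It is spanned by the $k-2$ classes $\bar B_3,\dots,\bar B_k$, so the linear relations among these classes form a space of dimension one.

By (15), $\sum_{i\ge3}A_i\wedge B_i\in\bigwedge^2\mathcal M$. Reducing the second tensor factor modulo $\mathcal M$ gives

$$\sum_{i\ge3}A_i\otimes\bar B_i=0.$$

If $A_3,\dots,A_k$ spanned $\mathcal L_0$, this would give two independent relations. So they are all proportional, and $P_3,\dots,P_k$ are diagonal in one common basis.

Then $P_1+P_2-I=(\alpha-1)I-\sum_{i\ge3}P_i$ is diagonal, with all its eigenvalues in $\alpha+\mathbb Z$. Lemma 1 gives $2\alpha\in\mathbb Z$, so $\alpha=\frac32$. This value was excluded.

**Step 4: conclusion.** Every index is aligned. So each $P_i$ projects onto the closed span of the orthonormal functions $K_0(\cdot,\lambda)$, where $\lambda$ runs over some set $\Lambda_i\subset\tau_i+\mathbb Z$. Evaluating the quadratic form of $\sum_iP_i=\alpha I$ at $K_0(\cdot,t)$ gives

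$$\sum_i\sum_{\lambda\in\Lambda_i}K_0(t,\lambda)^2=\alpha\qquad(t\in\mathbb R).$$

Lemma 5 completes the proof. □
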